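# Scheduling Finite-Rate TDD Networks from Coarse Buffer Reports: The Order of Magnitude of Each Queue Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how precisely a scheduler must know the queue lengths in a time division duplex (TDD) cell with direct and relayed traffic. The links have finitely many bit rates, fading and bounded arrivals are i.i.d. over time, and the arrival rates are unknown. We show that it is enough to know each queue length up to a constant factor, however large. A single memoryless scheduler with this information has mean backlog $O(1/\epsilon)$ on the fraction $1-\epsilon$ of the stability region, for every $\epsilon$. Near a boundary point with a single bottleneck, its mean workload is within $O(\log(1/\epsilon))$ of the optimum under full information. If the quantization step is tuned to $\epsilon$, each of these guarantees is also attained with a number of report levels that does not depend on $\epsilon$.

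We prove two converses for memoryless schedulers and independent links subject to outage. With $n$ ON/OFF links and small $\epsilon$, $\Theta(\log n)$ bits per queue are necessary and sufficient. With at least two direct flows, a table of report thresholds permits backlog $O(1/\epsilon)$ at all loads if and only if the ratios of its consecutive thresholds are bounded. The constants in the backlog and workload bounds depend on the cell and on the factor, and may be very large.

## I. Introduction

In a TDD cell, uplink and downlink transmissions compete for the same slots. A packet sent from one user to another waits first at its source and then at the base station (BS), so the queues are coupled. The stability region is the set of traffic rates that some scheduler can carry.

Ibrahim, Assaad, Sayrac and Ephremides [1] studied this region under link adaptation with finitely many bit rates. They described it as a polytope generated by priority policies, and traded the precision $\epsilon$ of the description against its complexity. Operating the cell raises a further question of the same kind. A BS that does not know the traffic must choose among the priority policies from buffer reports, and these are coarse. LTE, for example, uses roughly geometric thresholds [2]. Must the reports become finer as the load approaches the boundary of the region?

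With exact queue lengths, MaxWeight scheduling is throughput optimal [3] and has backlog $O(1/\epsilon)$ [4]. In a generalized switch with a single bottleneck it also minimizes the workload in heavy traffic [5], [6]. Throughput optimality survives errors that are negligible relative to the weights [7], [8], and heavy-traffic guarantees are known for some low-complexity approximations [9]. For a constant relative error, the standard analysis guarantees only a constant fraction of the region [10]. Logarithmic weights turn such an error into a bounded one, but the usual drift argument then bounds only the *logarithm* of the backlog by $O(1/\epsilon)$. For a finite uniform quantizer, the same argument asks for order $1/\epsilon$ levels.

Other work restricts the information differently. Mohan, Gopalan and Kumar [11] obtain throughput optimality from empty/non-empty bits on particular conflict graphs without fading. Xu and Zhong [12] study memory and noisy messages when one encoder sees all the queues, whereas here each queue is quantized separately. In linear control, Elia and Mitter [13] showed that the coarsest quadratically stabilizing quantizer is logarithmic, with a base limited by the plant. Our result is similar in form, but every base works.

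The contributions are as follows.

- Queue lengths known up to any fixed factor give throughput optimality and backlog $O(1/\epsilon)$, even with adversarial errors (Theorem 2). The number of decimal digits of each queue length is therefore enough. With two direct flows and independent links subject to outage, memoryless schedulers cannot achieve this backlog from a table with unbounded threshold ratios (Theorem 3).
- One finite look-up table of priority policies serves every $\epsilon$. Only the quantization step changes (Theorem 5). For the multi-user ON/OFF cell of [1], the number of bits per report has optimal order among memoryless schedulers (Theorem 6).
- Near a single bottleneck, both schedulers attain the optimal heavy-traffic workload, including its leading constant (Theorem 7).
- The positive results extend to multi-hop networks with finitely many channel states and schedules (Corollary 8).

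The proofs use several known tools: MaxWeight with a general potential [14], piecewise linear Lyapunov functions [15], quadratic smoothing [16], the linear case of cylindrical decomposition [17], the proximity argument of [18], and the drift methods of [6], [19]. The new ingredient is a potential whose gradients over an entire quantization cell are all served optimally by one priority policy.

Section II gives the model. Sections III and IV treat the two kinds of reports. Section V covers heavy traffic and other networks, Section VI gives an example, and Section VII concludes. Proofs are in the appendices.

## II. System Model

### A. System of queues

The cell has $K$ relayed (UE2UE) flows and $U$ direct (UE2BS) flows. A relayed flow has a source queue and a BS queue, and a direct flow has one queue. There are $n=2K+U$ queues, each with its own link. We write $k^+$ for the queue fed by link $k$. When link $k$ delivers packets to their destination, any term indexed by $k^+$ is zero.

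In slot $t$, link $k$ has rate $R_k(t)\in\{0,\dots,r\}$, with $\mathbb P[R_k>0]>0$. The case $r=1$ is the ON/OFF model. The arrival vector $A(t)$ has entries in $\{0,\dots,A_{\max}\}$, where $A_{\max}\ge r$. It vanishes at the BS queues and has mean $\lambda$. The sequences $R(t)$ and $A(t)$ are i.i.d. over time and independent of each other.

The scheduler sees $R(t)$ and selects one link or idles. If it selects $k$, then
$$Q(t+1)=Q(t)+A(t)-\min\{R_k(t),Q_k(t)\}\,(e_k-e_{k^+}).$$
The system starts empty. In one slot, $Q$ changes by at most $\beta=nA_{\max}+2r$ in $\ell_1$ norm.

For the converses only, we call the cell *regular* if its links fade independently and $\mathbb P[R_k=0]>0$ for every $k$.

### B. Priority policies and prices

An *option* is either a pair $(k,\rho)$ with $1\le\rho\le r$, or idling. Its vector is $v=\rho(e_k-e_{k^+})$, or $v=0$ for idling. A *priority policy* ranks the options and uses the highest one available in the current channel state. Let $\mathcal D$ contain one difference $v-v'$ for each unordered pair of options.

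For a price vector $w\ge0$, put
$$H(w,R)=\max_k R_k(w_k-w_{k^+})^+,\qquad h(w)=\mathbb E\,H(w,R).$$
Then $h(w)>0$ for $w\ne0$. A priority policy is *$w$-optimal* if $w\cdot v$ is non-increasing down its ranking. Define the *loss* $Y_w(t)$ by
$$w\cdot(Q(t+1)-Q(t))=w\cdot A(t)-H(w,R(t))+Y_w(t).\tag{1}$$

We say that $w$ is *honored* in a slot if the policy used is $w$-optimal and $w_k=0$ whenever $Q_k<r$. We have
$$Y_w\ge0\ \text{ always},\qquad Y_w=0\ \text{ if $w$ is honored}.\tag{2}$$
The first claim follows from the definition of $H$. For the second, the selected link $k$ has $w_k\ge w_{k^+}$. Either it transmits at full rate, or $Q_k<r$ and so $w_k=w_{k^+}=H=0$.

### C. Stability region definition

Let $\mathcal P$ be the set of mean link-rate vectors offered by randomized rules that depend only on the channel. The stability region $\Lambda$ consists of the $\lambda$ for which some $\mu\in\mathcal P$ gives each link at least the rate of its flow. It is a polytope, and no scheduler is stable outside it [3], [4].

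Summing price differences along each route gives $w\cdot\lambda\le h(w)$ on $\Lambda$. Hence
$$h(w)-w\cdot\lambda\ge\epsilon h(w)\qquad\text{for }w\ge0,\ \lambda\in(1-\epsilon)\Lambda.\tag{3}$$

For a process $Z$, write $\langle Z\rangle=\limsup_{T}T^{-1}\sum_{t<T}\mathbb E Z(t)$. The *backlog* is $\bar Q=\langle\|Q\|_1\rangle$, and the system is *stable* if $\bar Q<\infty$.

A scheduler is *memoryless* if its decision is a fixed, possibly randomized, function of the current channel state and the current reports. All $n$ queues are seen only through their reports, and the function does not depend on $\lambda$.

Constants in backlog and workload bounds may depend on $K,U,r,A_{\max}$, the channel law, and the parameters $b$ and $\lambda^*$ below. They do not depend on $\epsilon\in(0,1)$, the quantization step, the arrival law or the reporting errors.

### D. Approach

MaxWeight uses prices proportional to $Q$, so any error in $Q$ changes the prices. We use prices that remain on each hyperplane $d\cdot w=0$, $d\in\mathcal D$, over a wide range of queue lengths. An error may then create or remove a tie between two options, but it cannot reverse a strict preference.

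Let $g:[0,1]^n\to[0,\infty)$ be continuous and piecewise linear, with $g(0)=0$. A *price at* $q\in\mathbb R_+^n$ is a maximizer in
$$V(q)=\max_{w\in[0,1]^n}\{w\cdot q-g(w)\}.$$
A *box* is a product of closed, possibly unbounded, intervals in $\mathbb R_+$.

**Definition.** The function $g$ and a finite family $\mathcal B$ of boxes form a *price system* if:

- **(P1)** For each $B\in\mathcal B$ and $d\in\mathcal D$, the form $d\cdot w$ does not take both a positive and a negative value on the prices at points of $B$.
- **(P2)** If $q_k\le1$, every price at $q$ has $w_k=0$.

Subdivide the cube into finitely many polytopes on which $g$ is affine, and let $\mathcal W$ be their vertices. This set contains $0$ and $\mathbf 1$, and it contains a price at every $q$.

For $B\in\mathcal B$, let $\bar w_B$ be the sum of the elements of $\mathcal W$ that are prices somewhere in $B$. Let the priority policy $\Gamma_B$ rank the options by $\bar w_B\cdot v$. By (P1), $\Gamma_B$ is $w$-optimal for every term $w$ of this sum.

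## III. Reports Accurate up to a Constant Factor

### A. The scheduler

Fix any $b\ge1$. In each slot the scheduler receives estimates $\hat z_k$ with
$$b^{-1}(Q_k+1)\le\hat z_k\le b\,(Q_k+1).\tag{4}$$
Subject to (4), an adversary may choose them using everything up to the current slot.

**Lemma 1.** For every $b\ge1$ there is a price system in which every set $\prod_k[x_k,b^4x_k]$, $x\in\mathbb R_+^n$, lies in a box of $\mathcal B$.

*Proof.* See Appendix A.

With this price system, put
$$N(z)=\max_{w\in\mathcal W}\frac{w\cdot z}{1+g(w)}.$$
The scheduler $\mathcal S_b$ computes $\hat q=\hat z/N(\hat z)$. It picks the first box $B$ containing $\prod_k[b^{-2}\hat q_k,b^2\hat q_k]$ and applies $\Gamma_B$. It is memoryless and depends only on $K,U,r$ and $b$.

**Theorem 2.** Under (4), the scheduler $\mathcal S_b$ has $\bar Q=O(1/\epsilon)$, uniformly over $\epsilon\in(0,1)$ and $\lambda\in(1-\epsilon)\Lambda$. In particular, it is throughput optimal.

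*Proof.* See Appendix C.

### B. The coarsest tables

A *table* is an infinite sequence of integers $0=\theta_0<\theta_1<\cdots$, common to all queues. A queue reports $j$ when $\theta_j\le Q_k<\theta_{j+1}$.

**Theorem 3.** In a regular cell with $U\ge2$, the following are equivalent.

1. Some memoryless scheduler using the table has $\bar Q=O(1/\epsilon)$, uniformly over $\epsilon\in(0,1)$ and $\lambda\in(1-\epsilon)\Lambda$.
2. $\sup_{j\ge1}\theta_{j+1}/\theta_j<\infty$.

*Proof.* See Appendix E.

## IV. Reports with a Fixed Number of Levels

### A. The scheduler

Put
$$\kappa=4n^2r^3,\qquad\chi=2nr^{2n-2},\qquad L=2\kappa\chi+1=16n^3r^{2n+1}+1.$$
Let $I_j=[j/\chi,(j+1)/\chi]$ for $0\le j\le L-2$, and let $I_{L-1}=[2\kappa,\infty)$.

**Lemma 4.** The function
$$g(w)=\kappa\sum_kw_k+\sum_{d\in\mathcal D}|d\cdot w|$$
and the boxes $I_{j_1}\times\dots\times I_{j_n}$ form a price system.

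*Proof.* See Appendix B.

Given a step $\Delta>0$, queue $k$ reports $j_k=\min\{\lfloor Q_k/\Delta\rfloor,L-1\}$. The scheduler $\mathcal T_\Delta$ applies $\Gamma_B$ with $B=\prod_kI_{j_k}$. The map from reports to priority policies depends only on $K,U$ and $r$.

**Theorem 5.** There is a constant $c$ such that $\mathcal T_\Delta$ has $\bar Q=O(\Delta)$ whenever $\Delta\ge c/\epsilon$ and $\lambda\in(1-\epsilon)\Lambda$. Thus $L$ levels give backlog $O(1/\epsilon)$ at every precision $\epsilon$.

*Proof.* See Appendix C.

### B. Precision versus complexity

The number of levels need not grow with the precision. It must grow with the number of users.

**Theorem 6.** For every regular cell there is $\epsilon_0>0$ with the following property. If $\epsilon<\epsilon_0$ and a memoryless scheduler with $L'$ report values per queue is stable on all of $(1-\epsilon)\Lambda$, then $(L')^n\ge(K+U)!$.

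Consequently, for regular ON/OFF cells and $\epsilon<\epsilon_0$, the least number of bits per report lies between $\frac12\log_2n-O(1)$ and $3\log_2n+O(1)$, with absolute constants.

*Proof.* See Appendix F.

For $r\ge2$, Theorem 5 uses $O(n\log r)$ bits per report. We do not know whether this order is optimal.

## V. Heavy Traffic and Other Networks

### A. Optimal workload

A point $\lambda^*\in\Lambda$ has a *single bottleneck* if the solutions $w\ge0$ of $h(w)=w\cdot\lambda^*$ are exactly the multiples of one vector $a$, normalized by $\|a\|_\infty=1$. This is a resource pooling condition of the kind used in [5], [6]. The *workload* is $W=a\cdot Q$.

**Theorem 7.** Let $\lambda^*$ have a single bottleneck and let $\lambda=(1-\epsilon)\lambda^*$. Put $\delta=\epsilon h(a)$ and $\sigma^2=\operatorname{Var}(a\cdot A-H(a,R))$.

1. Every scheduler, even with exact queue lengths and unlimited memory, has $\langle W\rangle\ge\sigma^2/(2\delta)-\beta/2$.
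2. Under (4), as $\epsilon\to0$, the scheduler $\mathcal S_b$ has
$$\langle W\rangle\le\frac{\sigma^2}{2\delta}+O\!\left(\log\frac1\epsilon\right).$$
3. For any fixed, sufficiently large $c$ and all small $\epsilon$, the scheduler $\mathcal T_\Delta$ with $\Delta=c\log(1/\epsilon)$ is stable at $\lambda$ and satisfies the same bound.

*Proof.* See Appendix D.

### B. Multi-hop networks

Consider a network as in [3], [4], with bounded i.i.d. arrivals and an independent i.i.d. channel with finitely many states. Each state allows finitely many schedules. A schedule is a set of transmissions, each from a queue to another queue or to the exit. Assume that every subset of a schedule is allowed, and that every queue has a path to the exit along transmissions available with positive probability. The stability region consists of the $\lambda\ge0$ with $w\cdot\lambda\le h(w)$ for all $w\ge0$, where $H(w,\cdot)$ is now the largest backpressure weight of an allowed schedule.

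**Corollary 8.** Theorems 2, 5 and 7 hold for every such network, with a number of levels $L$ that depends only on the set of schedules.

*Proof.* See Appendix G.

## VI. A Numerical Example

Feeding coarse reports directly to MaxWeight can lose throughput. Take two direct flows with independent rates, uniform on $\{0,1,2,4\}$. For $w=(3,1)$, the $w$-optimal policy offers $\mu=(27/16,11/16)$, so $h(w)=92/16$.

Run MaxWeight with each $Q_k+1$ rounded down to a power of ten. If flow 1 has the larger weight, it is served in channel state $(1,4)$. Otherwise flow 2 is served in state $(1,2)$. In both cases $\mathbb EY_w\ge1/16$. By (1), the system is unstable at $(1-\epsilon)\mu$ for every $\epsilon<1/92$. With the same reports, $\mathcal S_{10}$ has backlog $O(1/\epsilon)$.

## VII. Conclusion

With finitely many bit rates, operating closer to the boundary of the stability region does not require finer relative precision in the buffer reports. Orders of magnitude suffice for throughput optimality, backlog $O(1/\epsilon)$, and the optimal heavy-traffic workload at a single bottleneck. At a prescribed precision, a fixed number of levels suffices.

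The constructions are finite, but we do not claim that they are computationally efficient. It remains open whether the backlog constants can be made polynomial in $n$, and whether $O(\log n)$ bits per report suffice for multi-rate cells.

## Appendix

### A. Proof of Lemma 1

Step 1 defines breakpoints for each coordinate. Step 2 builds $g$ and locates the prices. Step 3 defines the boxes, and Step 4 checks (P1).

***Step 1.** Breakpoints.* Let $\mathcal F_1$ consist of the forms $d\cdot w$, $d\in\mathcal D$. Suppose that $\mathcal F_k$ is a finite set of affine functions of $(w_k,\dots,w_n)$. Each member involving $w_k$ is a nonzero multiple of $w_k-\phi(w_{k+1},\dots,w_n)$ for an affine $\phi$. Let $\mathcal R_k$ consist of these $\phi$ and the constants $0$ and $1$. Let $\mathcal F_{k+1}$ consist of the members of $\mathcal F_k$ not involving $w_k$, together with all differences of members of $\mathcal R_k$.

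Clip the values of the members of $\mathcal R_k$ to $[0,1]$ and sort them, keeping repetitions:
$$0=x_{k,0}\le x_{k,1}\le\dots\le x_{k,J_k}=1.$$
Each $x_{k,j}$ is a continuous piecewise linear function of $(w_{k+1},\dots,w_n)$.

***Step 2.** The function $g$.* Put $\Theta=4b^4$. For $k=1,\dots,n$ in turn, choose $M_k\ge1$ strictly larger than the Lipschitz constant of $g_1+\dots+g_{k-1}$ in the variable $w_k$. Set $m_{k,j}=M_k\Theta^j$ and
$$g_k(w)=\sum_{j=1}^{J_k}m_{k,j}\big(\min\{w_k,x_{k,j}\}-\min\{w_k,x_{k,j-1}\}\big).$$
Let $g=\sum_kg_k$. It is continuous, piecewise linear and nonnegative, and $g(0)=0$.

As a function of $w_k$, the term $g_k$ has slope $m_{k,j}$ on $[x_{k,j-1},x_{k,j}]$. The terms $g_i$ with $i>k$ do not depend on $w_k$. Every price $w$ at $q$ therefore satisfies, for $1\le j\le J_k$,
$$q_k\ge2m_{k,j}\ \Rightarrow\ w_k\ge x_{k,j},\qquad q_k\le m_{k,j}/2\ \Rightarrow\ w_k\le x_{k,j-1}.\tag{5}$$
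If the first implication failed, raising $w_k$ would improve the objective at rate at least $q_k-m_{k,j}-M_k>0$. If the second failed, lowering $w_k$ would improve it at rate at least $m_{k,j}-q_k-M_k>0$. The second implication with $j=1$ gives (P2).

***Step 3.** Boxes.* For $1\le j\le J_k$, let
$$B_{k,j}=[\,2m_{k,j-1},\ m_{k,j+1}/2\,],$$
with the lower end replaced by $0$ if $j=1$ and the upper end by $\infty$ if $j=J_k$. Let $\mathcal B$ consist of the products $\prod_kB_{k,j_k}$.

Given $x\ge0$, take the largest $j$ whose lower end is at most $x$. Either $j=J_k$, or $b^4x<2b^4m_{k,j}=m_{k,j+1}/2$. So $[x,b^4x]\subseteq B_{k,j}$, which gives the covering property.

***Step 4.** Signs.* Fix a box $\prod_kB_{k,j_k}$, and let $P$ be the set of prices at its points. By (5),
$$x_{k,j_k-1}\le w_k\le x_{k,j_k}\qquad\text{for all }w\in P.\tag{6}$$
We show by downward induction that each member of $\mathcal F_k$ is nonnegative throughout $P$ or nonpositive throughout $P$. This is clear for $\mathcal F_{n+1}$, which consists of constants.

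Assume it for $\mathcal F_{k+1}$. Then $\mathcal R_k$ has a listing $\phi_0\le\dots\le\phi_{J_k}$ valid throughout $P$. On $P$, the function $x_{k,i}$ is the clipped value of $\phi_i$.

If $\phi_i\le0$ on $P$, or $\phi_i\ge1$ on $P$, then $w_k-\phi_i$ has a constant weak sign. Otherwise, comparison with the constants $0$ and $1$ gives $0\le\phi_i\le1$ on $P$, so $\phi_i=x_{k,i}$ there. By (6), $w_k-\phi_i$ is then nonnegative if $i<j_k$ and nonpositive if $i\ge j_k$. This completes the induction, and the case $k=1$ is (P1). ∎

### B. Proof of Lemma 4

Step 1 treats short and long queues. Step 2 is an arithmetic bound, and Step 3 proves (P1) by an exchange argument.

***Step 1.** Short and long queues.* There are $nr+1$ options, so
$$\sum_{d\in\mathcal D}\|d\|_\infty\le\binom{nr+1}2\,2r\le\kappa/2.$$
Every coordinate slope of $g$ thus lies in $[\kappa/2,3\kappa/2]$. Hence $q_k\le1$ forces $w_k=0$, which is (P2). Likewise $q_k\ge2\kappa$ forces $w_k=1$.

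Truncating the coordinates of $q$ at $2\kappa$ therefore leaves its prices unchanged. For (P1), it suffices to compare prices at points $q,q'$ with $\|q-q'\|_\infty\le1/\chi$.

***Step 2.** An arithmetic bound.* Let $\mathcal D'=\mathcal D\cup\{e_1,\dots,e_n\}$. Suppose that $u\neq0$ spans the solution space of some equations $d\cdot u=0$ with $d\in\mathcal D'$. We claim that
$$d_0\in\mathcal D,\quad d_0\cdot u\ne0\quad\Longrightarrow\quad\|u\|_1\le\chi\,|d_0\cdot u|.\tag{7}$$

Put $y_k=u_k-u_{k^+}$, so that $u_k=y_k+y_{k^+}$. Each equation reads either $y_i=0$ or $\rho y_i=\rho'y_j$, where $\rho,\rho'$ are nonzero integers of modulus at most $r$. The equations of the second kind connect the support of $y$. Otherwise, restricting $y$ to one component would give a second independent solution.

Any ratio of nonzero coordinates of $y$ is therefore a ratio of integers of modulus at most $r^{n-1}$. So every nonzero coordinate has modulus at least $r^{-(n-1)}\|y\|_\infty$. The number $d_0\cdot u$ is a nonzero integer combination of at most two coordinates, and hence has modulus at least $r^{-2(n-1)}\|y\|_\infty$. Since $\|u\|_1\le2n\|y\|_\infty$, (7) follows.

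***Step 3.** Exchange.* Suppose that $w,w'$ are prices at $q,q'$ and that $d_0\cdot w>0>d_0\cdot w'$. Consider the cone of vectors $u$ such that, for each $d\in\mathcal D'$, the number $d\cdot u$ is zero or has the sign of $d\cdot(w-w')$. This cone is polyhedral and pointed, and it contains $w-w'$. It therefore has an extreme ray $u$ with $d_0\cdot u>0$, and (7) applies to $u$.

For small $t>0$, both $w-tu$ and $w'+tu$ lie in the cube. For each $d$, this exchange moves $d\cdot w$ and $d\cdot w'$ toward each other by equal amounts. So $|d\cdot w|+|d\cdot w'|$ does not increase, and for $d=d_0$ it falls by $2t\,d_0\cdot u$. The changes in the linear part of $g$ cancel. Adding the optimality inequalities for $w$ and $w'$ gives
$$2\,d_0\cdot u\le u\cdot(q-q')\le\|u\|_1/\chi\le d_0\cdot u,$$
a contradiction. ∎

### C. Proof of Theorems 2 and 5

Step 1 extends (P1) and (P2) to near-maximizers. Step 2 puts both schedulers in one form. Steps 3 and 4 give the drift bound.

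***Step 1.** A margin.* Suppose that $w\in\mathcal W$ is not a price at any point of a polyhedron $B\subseteq\mathbb R_+^n$. The infimum over $B$ of $V(q)-w\cdot q+g(w)$ is the value of a linear program. It is attained, and so it is positive.

Apply this to the finitely many boxes and to the slabs $\{q\ge0:q_k\le1\}$. We obtain $\eta_0\in(0,1)$ such that, whenever $w\in\mathcal W$ and $w\cdot q-g(w)\ge V(q)-\eta_0$:

- $\Gamma_B$ is $w$-optimal for each $B\in\mathcal B$ containing $q$;
- $w_k=0$ for each $k$ with $q_k\le1$.

Put $\eta=\eta_0/(1+\max g)$.

***Step 2.** A common form.* We define affine functions $f_w(Q)$ for $w\in\mathcal W$, their maximum $F$, and a scale $S$:
$$\mathcal S_b:\quad f_w=\frac{w\cdot(Q+\mathbf 1)}{1+g(w)},\quad S=F;\qquad\qquad\mathcal T_\Delta:\quad f_w=w\cdot Q-Sg(w),\quad S=\chi\Delta.$$
The gradient $p_w\in[0,1]^n$ of $f_w$ is a positive multiple of $w$ and does not depend on $\Delta$. Since $f_0=0$, we have $F\ge0$. Taking $w=\mathbf 1$ gives
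$$\|Q\|_1\le C(F+S).\tag{8}$$
For both schedulers we claim that
$$S\ge r+1\ \text{ and }\ f_w\ge F-\eta S\quad\Longrightarrow\quad p_w\text{ is honored}.\tag{9}$$

For $\mathcal T_\Delta$, this is Step 1 at $q=Q/S$.

For $\mathcal S_b$, take $q=(Q+\mathbf 1)/F$, so that $V(q)=1$. The function $N$ is monotone and homogeneous. By (4), each $q_k$ is within a factor $b^2$ of $\hat q_k$, so the chosen box contains $q$. If $f_w\ge(1-\eta)F$, then
$$w\cdot q-g(w)\ge1-\eta(1+g(w))\ge V(q)-\eta_0.$$
Step 1 shows that the policy is $w$-optimal, and that $w_k>0$ implies $Q_k+1>F\ge r+1$. This proves (9).

***Step 3.** Smoothing.* For $\tau>0$, let
$$\Phi_\tau(Q)=\max_\pi\Big\{\sum_w\pi_wf_w(Q)-\frac\tau2\|\pi\|_2^2\Big\},$$
where $\pi$ ranges over probability vectors on $\mathcal W$. Then $F-\tau/2\le\Phi_\tau\le F$, and $\Phi_\tau$ changes by at most $\beta$ per slot.

The maximizer has the form $\pi_w=(f_w-\zeta)^+/\tau$. Since $\pi_w\le1$, we have $\zeta\ge F-\tau$. So $\pi$ is supported on $\{w:f_w\ge F-\tau\}$.

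As a function of the vector $(f_w)$, $\Phi_\tau$ is the conjugate of a $\tau$-strongly convex function. Its gradient $\pi$ is therefore $1/\tau$-Lipschitz. Let $\mathbb E_t$ denote expectation given the history before slot $t$. If $S\ge\tau/\eta+r+1$, then (1), (2) and (9) give
$$\mathbb E_t[\Phi_\tau(t+1)-\Phi_\tau(t)]\le-\sum_w\pi_w\big(h(p_w)-p_w\cdot\lambda\big)+\frac{|\mathcal W|\beta^2}{2\tau}.\tag{10}$$

***Step 4.** Backlog.* Put
$$h_0=\min_{w\in\mathcal W\setminus\{0\}}h(p_w),\qquad\tau=\frac{|\mathcal W|\beta^2}{\epsilon h_0},\qquad x_0=\frac\tau\eta+r+1=O(1/\epsilon).$$
For $\mathcal T_\Delta$, choose $c$ so that $S\ge x_0$.

If $\Phi_\tau\ge x_0$, then $S\ge x_0$ for either scheduler. Also $F>\tau$, so $\pi_0=0$. By (3) and (10), the drift of $\Phi_\tau$ is at most $-\epsilon h_0/2$. For $Z=(\Phi_\tau-x_0)^+$ it follows that
$$\mathbb E_t[Z(t+1)^2-Z(t)^2]\le-\epsilon h_0Z(t)+\beta^2.$$
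Summing gives $\langle Z\rangle\le\beta^2/(\epsilon h_0)$, so $\langle F\rangle=O(1/\epsilon)$. Both theorems now follow from (8). ∎

### D. Proof of Theorem 7

Write $\xi=a\cdot A-H(a,R)$ and $Y=Y_a$. Then $W(t+1)=W(t)+\xi+Y$, with $\mathbb E\xi=-\delta$, $|\xi|\le\beta$ and $0\le Y\le2r$. Step 1 proves the lower bound. Steps 2 and 3 show that losses at large workload are rare, and Step 4 concludes. We keep the notation of Appendix C.

***Step 1.** Lower bound.* The workload dominates the recursion $W'(t+1)=(W'(t)+\xi)^+$. In steady state, $u=(W'+\xi)^-$ satisfies $\mathbb Eu=\delta$ and $u\le\beta$. Squaring the recursion gives
$$2\delta\,\mathbb EW'=\mathbb E\xi^2-\mathbb Eu^2\ge\sigma^2-\beta\delta,$$
which proves part 1. This is the standard bound of [6].

***Step 2.** The bottleneck price stays near the maximum.* Let $F_a$ be the maximum of the $f_w$ for which $w$ is a multiple of $a$, including $w=0$. Then $F_a\ge0$. Each such $f_w$ has gradient $sa$ with $0\le s\le1$, so the drift of $F_a$ is at least $-\delta$.

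Let $\gamma$ be the minimum of $h(p_w)-p_w\cdot\lambda^*$ over the remaining $w$, or $1$ if there are none. The single-bottleneck assumption gives $\gamma>0$. Now set
$$\tau=2|\mathcal W|\beta^2/\gamma,\qquad x_1=\tau/\eta+r+1,\qquad X=\Phi_\tau-F_a.$$
Take $\epsilon$ small enough that $\delta\le\gamma/4$ and, for $\mathcal T_\Delta$, that $S\ge x_1$.

Suppose $X\ge x_1$. Then $F\ge x_1$, so (10) applies. Every $w$ in the support of $\pi$ has $f_w\ge F-\tau>F_a$, and so is not a multiple of $a$. The drift of $X$ is thus at most $-\gamma+\gamma/4+\delta\le-\gamma/2$.

The increments of $X$ are bounded by $2\beta$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain constants $\alpha,c_1,C>0$ with
$$\mathbb E_te^{\alpha X(t+1)}\le(1-c_1)e^{\alpha X(t)}+C.\tag{11}$$

Below, sums run over $t<T$, and $o(T)$ refers to $T\to\infty$ at fixed $\epsilon$. Summing (11) gives $\sum\mathbb Ee^{\alpha X}\le CT+o(T)$. Multiplying (11) by $W(t)+\beta\ge W(t+1)$ and summing then gives
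$$\sum\mathbb E[We^{\alpha X}]\le C\Big(T+\sum\mathbb EW\Big)+o(T).\tag{12}$$

***Step 3.** Where losses occur.* Put $\ell=(2/\alpha)\log(1/\epsilon)$ and $x_2=(\ell+\tau)/\eta+r+1$. For $\mathcal T_\Delta$, a sufficiently large $c$ gives $x_2\le S=O(\ell)$.

If $X<\ell$ and $F\ge x_2$, then $S\ge x_2$ and
$$F_a>F-\tau-\ell\ge\max\{0,F-\eta S\}.$$
By (9), a positive multiple of $a$ is honored, so $Y=0$.

Hence $Y>0$ implies $X\ge\ell$ or $F<x_2$. In the second case $W\le C\ell$ by (8). Since $e^{-\alpha\ell}=\epsilon^2$,
$$WY\le C\ell\,Y+2r\epsilon^2We^{\alpha X}.\tag{13}$$

***Step 4.** Second moment.* The recursion for $W$ gives $\sum\mathbb EY=\mathbb EW(T)+\delta T$ and
$$\mathbb EW(T)^2+2\delta\sum\mathbb EW=\sum\mathbb E(\xi+Y)^2+2\sum\mathbb E[WY].$$
Insert (12), (13) and the bound $\mathbb E(\xi+Y)^2\le\sigma^2+\delta^2+C\,\mathbb EY$. The resulting term $C\ell\,\mathbb EW(T)$ is absorbed by $\mathbb EW(T)^2$, up to a constant independent of $T$. Dividing by $T$ gives
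$$(2\delta-C\epsilon^2)\langle W\rangle\le\sigma^2+C\ell\epsilon.$$
Since $\delta=\epsilon h(a)$, this is the claimed bound.

For $\mathcal T_\Delta$ we also have $F\le X+\tau/2+W$. Stability follows from (8) and (11). ∎

### E. Proof of Theorem 3

If the ratios are bounded, the estimates $\hat z_k=\theta_{j_k}+1$ satisfy (4) for some $b$, and Theorem 2 applies.

For the converse, fix $j\ge1$ and put $x=\theta_j$ and $\epsilon=c/x$, where $c$ is a small constant. We exhibit two loads in $(1-\epsilon)\Lambda$, one of which must have $\bar Q>\theta_{j+1}/4$. The bound $\bar Q=O(1/\epsilon)$ then forces $\theta_{j+1}=O(\theta_j)$.

***Step 1.** Mean loss.* Bounded increments and $\bar Q<\infty$ imply $\mathbb E\|Q(T)\|_1=o(T)$. By (1), every stable scheduler therefore has
$$\langle Y_w\rangle=h(w)-w\cdot\lambda.\tag{14}$$

***Step 2.** Both queues are usually at least $x$.* Give traffic only to two direct queues, numbered 1 and 2. Let $D_1=R_1$ and $D_2=R_2\mathbb 1\{R_1=0\}$, and take $\lambda_k=(1-\epsilon)\mathbb ED_k$. Suppose that $\bar Q\le\theta_{j+1}/4$.

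Let $w_1=1$, $w_2=1/(2r)$, and let all other prices be zero. Then $Y_w\ge1/(2r)$ whenever the departures differ from $(D_1,D_2)$. By (14), such slots have frequency $O(\epsilon)$. In every other slot, $Q_k$ changes by $\zeta_k=A_k-D_k$. We have $\mathbb E\zeta_k\le0$, and regularity gives $\operatorname{Var}\zeta_k\ge\operatorname{Var}D_k>0$.

The function $\psi(q)=((x+\beta-q)^+)^2$ is convex and non-increasing. Expanding the square for $q<x$, and using Jensen's inequality otherwise, gives
$$\mathbb E\psi(q+\zeta_k)-\psi(q)\ge\operatorname{Var}(D_k)\,\mathbb 1\{q<x\}.$$
An exceptional slot alters the increment of $\psi(Q_k)$ by $O(x)$. Since $\psi$ is bounded on $[0,\infty)$, summing over time gives
$$\langle\mathbb 1\{Q_k<x\}\rangle=O(\epsilon x)\le1/8$$
for small $c$.

***Step 3.** A common report.* By Markov's inequality, $\|Q\|_1\ge\theta_{j+1}$ has frequency at most $1/4$. So the report vector $(j,j,0,\dots,0)$ has frequency at least $1/2$. Given this report and $R_1,R_2>0$, the scheduler must select link 1 with probability $1-O(\epsilon)$, by Step 2.

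Now exchange the roles of the two flows. If the second load also had $\bar Q\le\theta_{j+1}/4$, the scheduler would select link 2 with probability $1-O(\epsilon)$ in the same situation. This is impossible for small $c$. ∎

### F. Proof of Theorem 6

We attach a report vector to each ordering of the flows, and then show that these vectors are distinct.

***Step 1.** One report per ordering.* Fix an ordering, and give a flow $i$ in position $s$ the value $\nu_i=(4r)^{-s}$. Let $\lambda^\circ$ maximize $\sum_i\nu_i\lambda_i$ over $\Lambda$. By the minimax theorem, this maximum equals
$$\max_{\mu\in\mathcal P}\min_y\,y\cdot\mu=\min_y\,\mathbb E\max_ky_kR_k,$$
where $y\ge0$ and its entries on the links of flow $i$ sum to $\nu_i$. Take a minimizer $y$ and put $w_k=y_k+y_{k^+}$. Then $h(w)=w\cdot\lambda^\circ$.

At the load $(1-\epsilon)\lambda^\circ$, (14) gives $\langle Y_w\rangle=\epsilon h(w)$. The loss is at least $H(w,R)-y_kR_k$ when link $k$ is selected, and it equals $H(w,R)$ when the scheduler idles. For a memoryless scheduler, the conditional mean of this lower bound depends only on the report vector. For some report vector, this mean is therefore at most $\epsilon h(w)$.

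***Step 2.** The reports are distinct.* Let $E_{ij}$ be the event that the links with positive rate are exactly those of flows $i$ and $j$. By regularity it has positive probability.

Suppose that $i$ precedes $j$. On $E_{ij}$ we have $H\ge\nu_i/2$, while every link outside flow $i$ has $y_kR_k\le r\nu_j\le\nu_i/4$. Given $E_{ij}$ and the report vector of Step 1, the scheduler thus selects flow $i$ with probability $1-O(\epsilon)$. For small $\epsilon$, this exceeds $1/2$ for every ordering and every pair.

Two distinct orderings disagree on some pair, so their report vectors differ. Hence $(L')^n\ge(K+U)!$. The bounds on the number of bits follow from $K+U\ge n/2$ and from Theorem 5 with $r=1$. ∎

### G. Proof of Corollary 8

Take the options to be the schedules, with $v$ the nominal net outflow vector. Let $r$ bound the nominal outflow of any queue, and enlarge $\beta$ as needed.

Since transmissions may be dropped from a schedule, a partly filled schedule earns at most $H$, so $Y_w\ge0$. For the same reason, every transmission in a $w$-optimal schedule has a nonnegative price difference. Those leaving a queue of price zero then contribute nothing, which gives (2). The paths to the exit give $h(w)>0$ for $w\ne0$.

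Appendices A, C and D use only these facts, (3), boundedness of the increments and losses, and finiteness of $\mathcal D$. In Appendix B, take an integer $\kappa\ge4+2\sum_d\|d\|_\infty$. Only finitely many lines arise in Step 2, so (7) holds for some integer $\chi$. The rest of the proof is unchanged. ∎
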